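# Keeping the Best Is Enough: The Optimal Rate of Gradient Descent with Random Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with random search (GDRS) attacks a nonconvex-nonconcave minimax problem by sampling the inner variable and keeping the best candidate. For a smooth max-function, Yang, Kiyavash, Song and He bounded its squared stationarity error after $T$ rounds of $m$ samples by $\tilde O((m\sqrt T)^{-1/(1+\delta)}+T^{-1/2})$, where $\delta$ measures how rare near-maximizers are. We improve this to $O((mT)^{-1/(1+\delta)}+T^{-1})$ and prove a matching lower bound for all randomized algorithms, including those that choose the inner variable adaptively. More generally, we determine the optimal dimension-free rate, up to universal constants, for every lower bound on the probability of drawing a near-maximizer. We also show that $O(\epsilon^{-2})$ rounds suffice when the max-function is nonsmooth, with a sample size independent of the dimension and of the size of the gradients.

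## 1 Introduction

Adversarial training, robust learning and learning from aggregated data all lead to problems of the form

$$\min_{\theta\in\Theta}\phi(\theta),\qquad \phi(\theta):=\max_{\lambda\in\Lambda}\Phi(\theta,\lambda),\tag{1}$$

with $\Phi$ neither convex in $\theta$ nor concave in $\lambda$. Building on Ermol'ev and Gaivoronskii [1], Yang et al. [2] replace the inner maximization by random search. They assume that $\phi$ is smooth and that a random $\lambda$ is $t$-optimal with probability of order $t^\delta$. Their main result (Theorem 2 there) bounds the squared gradient of the Moreau envelope of $\phi$ by

$$O\left(\Big(\frac{\log T}{m\sqrt T}\Big)^{\frac1{1+\delta}}+\frac{\log T}{\sqrt T}\right).\tag{2}$$

**Why should a faster rate be possible?** The proof of (2) lets the retained candidate deteriorate in proportion to the distance traveled by $\theta$. However, its gap $\phi-\Phi(\cdot,\lambda)$ is nonnegative and has curvature bounded above. Where the gap is small, so is its gradient. A good candidate therefore supplies an accurate gradient and also stays good for a long time.

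**Why is there a limit?** Each step of progress in $\theta$ may call for a new maximizer, hidden in an unrelated part of $\Lambda$. We show that the cost of descent and the cost of search must then multiply.

**What was known.** The closest work falls into three groups.

- **Approximate inner maximization.** Given an $O(\epsilon^2)$-accurate maximization oracle, $O(\epsilon^{-4})$ gradient steps suffice [3, 4]. Implementing the oracle by sampling costs $\tilde O(\epsilon^{-4-2\delta})$ evaluations, as does (2) with the best $m$. We know of no better dimension-free bound stated for this setting. The exponent 4 is optimal for general weakly convex functions [5]. Faster rates are known under strong concavity or the Polyak–Łojasiewicz condition [6, 7], or when $\Lambda$ is very small [8]. The link between inner accuracy and gradient accuracy goes back to inexact oracles [9].
- **Sampled maxima.** Scenario optimization uses similar probability conditions [10]. Its sample sizes grow with the dimension, or with the ratio of a norm bound to a margin [11]. Recent work studies sampled majorants for (1) [12] and subsampling of convex finite maxima [13].
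- **Lower bounds.** Chain constructions give tight bounds for smooth nonconvex minimization [14] and its stochastic version [15]. They also apply to the maximum of finitely many convex losses [16].

**Our contributions.** We show that GDRS, with a different step size, attains the rate $(mT)^{-1/(1+\delta)}+1/T$ (Theorem 1). For fixed $m$, this doubles the exponent in (2) and removes the logarithms. We prove that no algorithm does better (Theorem 2). Theorem 1 assumes regularity outside $\Theta$, so we also obtain the same exponents under the hypotheses of [2] alone (Theorem 3). Finally, we remove the smoothness of $\phi$ by showing that the sampling condition itself limits the local dimension of the problem (Theorem 4). The table lists the costs of reaching an $\epsilon$-stationary point.

| Result | Rounds | Evaluations |
|---|---|---|
| [2], fixed $m$ | $\tilde O(\epsilon^{-4-4\delta})$ | $\tilde O(\epsilon^{-4-4\delta})$ |
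| [2, 3], best $m$ | $\tilde O(\epsilon^{-4})$ | $\tilde O(\epsilon^{-4-2\delta})$ |
| Theorems 1 and 3, fixed $m$ | $O(\epsilon^{-2-2\delta})$ | $O(\epsilon^{-2-2\delta})$ |
| Theorems 1 and 3, best $m$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-2-2\delta})$ |
| Theorem 2, every algorithm | $\Omega(\epsilon^{-2})$ | $\Omega(\epsilon^{-2-2\delta})$ |
| Theorem 4, nonsmooth $\phi$ on $\mathbb R^d$ | $O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2-2\delta}\min\{d,\epsilon^{-2\delta}\})$ |

## 2 Minimax Optimization with Random Search

### 2.1 Problem Setting

Let $\Theta\subseteq\mathbb R^d$ be closed and convex, with projection $\Pi$. Let $Q$ be a distribution on a compact set $\Lambda$. All functions are Borel measurable, and the maximum in (1) is attained. The *gap* of $\lambda$ at $\theta$ is

$$g(\theta,\lambda):=\phi(\theta)-\Phi(\theta,\lambda)\ge0 .$$

We are given a starting pair $(\theta_1,\lambda_0)$ and a number $\Delta>0$ with

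$$\phi(\theta_1)-\inf_\Theta\phi+g(\theta_1,\lambda_0)\le\Delta.\tag{3}$$

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. It is *$L$-weakly convex* if adding $\frac L2\|\cdot\|^2$ makes it convex. As in [2], we measure stationarity through the Moreau envelope $\phi_\nu$ with $\nu=1/(2L)$:

$$\hat\theta:=\operatorname*{argmin}_{\theta'\in\Theta}\{\phi(\theta')+L\|\theta'-\theta\|^2\},\qquad S(\theta):=\|\nabla\phi_\nu(\theta)\|=2L\|\theta-\hat\theta\|.$$

A point is *$\epsilon$-stationary* if $S(\theta)\le\epsilon$. Since $\phi(\hat\theta)+L\|\hat\theta-\theta\|^2\le\phi(\theta)$ on $\Theta$, we always have $S(\theta_1)^2\le4L\Delta$.

### 2.2 The Sampling Profile

A *profile* is a nondecreasing function $q:(0,\infty)\to(0,1]$. We say that $Q$ has profile $q$ on a set if every $\theta$ in that set satisfies

$$Q\{\lambda:g(\theta,\lambda)\le t\}\ge q(t)\qquad\text{for all }t>0.$$

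**Example 1** (Power law). The assumptions of [2], where gaps are bounded and the exponent is $\delta>0$, give for some $D>0$ the profile

$$q(t)=\min\{1,(t/D)^\delta\}.\tag{4}$$

**Example 2** (Smooth inner problem). Let $Q$ be uniform on $[0,1]^{d_\lambda}$, and let each $\Phi(\theta,\cdot)$ be $L$-smooth with an interior maximizer. All points within $\sqrt{2t/L}$ of that maximizer have gap at most $t$, so (4) holds with $\delta=d_\lambda/2$.

## 3 Provably Optimal Random Search

### 3.1 Gradient Descent with Random Search

---
**Algorithm 1** GDRS [1, 2]

**Input:** $\theta_1,\lambda_0,m$ and step sizes $\eta_k$. For $k=1,\dots,T$:

1. Draw $m$ independent candidates from $Q$.
2. Let $\lambda_k$ maximize $\Phi(\theta_k,\cdot)$ over these candidates and $\lambda_{k-1}$.
3. Set $\theta_{k+1}=\Pi[\theta_k-\eta_k\nabla_\theta\Phi(\theta_k,\lambda_k)]$.

---

A round finds a $t$-optimal candidate with probability at least of the order of

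$$p(t):=\min\{1,mq(t)\}.$$

We take the step size proportional to this quantity.

### 3.2 Convergence Analysis

**Assumption 1** (on a convex set $X\supseteq\Theta$). *(i) $\phi$ is $L$-smooth on $X$. (ii) Each $\Phi(\cdot,\lambda)$ is differentiable and $L$-weakly convex on $X$. (iii) $Q$ has profile $q$ on $\Theta$.*

Parts (i) and (iii) are assumed in [2]. Part (ii) is not listed there, but it is used in inequality (22) of their proof. We do not need their bound on $\|\nabla_\theta\Phi\|$.

**Theorem 1** (Convergence of GDRS). *Let Assumption 1 hold on $X=\mathbb R^d$. Choose numbers $t_k>0$ and set $\eta_k=p(t_k)/(32L)$.*

*(i) If $\sum_k\eta_k=\infty$ and $\sum_k\eta_kt_k<\infty$, then $S(\theta_k)\to0$ almost surely.*

*(ii) If $t_k=t$ for all $k$, then*

$$\frac1T\sum_{k=1}^T\mathbb E\,S(\theta_k)^2\le704L\left(t+\frac{\Delta}{T\,p(t)}\right).\tag{5}$$

*Under (4), the choice $t=D^{\delta/(1+\delta)}(\Delta/(mT))^{1/(1+\delta)}$ gives*

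$$\frac1T\sum_{k=1}^T\mathbb E\,S(\theta_k)^2\le1408L\left(D^{\frac\delta{1+\delta}}\Big(\frac\Delta{mT}\Big)^{\frac1{1+\delta}}+\frac\Delta T\right).\tag{6}$$

Appendix A contains the proof. For fixed $m$, the step size behind (6) has order $T^{-\delta/(1+\delta)}$. If $q$ is bounded below, which is the case $\delta=0$ of [2], then (5) gives $O(1/T)$.

Returning either a uniformly random iterate or $\theta_1$ thus achieves error $O(L\mathcal R)$, where

$$\mathcal R:=\min\left\{\Delta,\ \inf_{t>0}\Big[t+\frac\Delta{T\,p(t)}\Big]\right\}.$$

To state the converse, define a *$(T,m)$-algorithm* to be any randomized procedure with $T$ adaptive rounds. In each round it chooses at most $m+1$ pairs in $\Theta\times\Lambda$ and receives the value and all partial derivatives of $\Phi$, of every order, at those pairs. It then returns any $\theta_{\rm out}\in\Theta$. GDRS is such an algorithm.

**Theorem 2** (Optimality). *There is a universal $c>0$ with the following property. For every profile $q$, all $L,\Delta>0$, all $T,m\ge1$ and every $(T,m)$-algorithm, some instance satisfying (3) and Assumption 1 on $\mathbb R^d$ has*

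$$\mathbb P\big[S(\theta_{\rm out})^2\ge cL\mathcal R\big]\ge\tfrac12 .$$

*In this instance $\Theta$ is a ball, $Q$ is uniform on $\Lambda=[0,1]$, $\Phi$ is infinitely differentiable, and every $\Phi(\cdot,\lambda)$ is $L$-smooth.*

The proof is in Appendix B. The dimension of the instance is polynomial in $T$ and $m$. Together, Theorems 1 and 2 show that **the optimal dimension-free rate is $L\mathcal R$, up to universal constants**. Under (4), $L\mathcal R$ is within universal constants of the smaller of $L\Delta$ and the right side of (6). Hence (6) is sharp in each of $L,\Delta,D,m,T$ whenever it improves on the starting guarantee.

### 3.3 Weaker Assumptions

If regularity holds only on $\Theta$, a small gap at a boundary point need not give an accurate gradient. Evaluating $\Phi$ slightly inside $\Theta$ resolves this. After restricting to its affine hull, any compact convex $\Theta$ lies between two concentric balls, $B(\theta_c,r)\subseteq\Theta\subseteq B(\theta_c,\kappa r)$.

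**Theorem 3** (Regularity on $\Theta$ only). *Let $\Theta$ be compact, and let Assumption 1 hold on $X=\Theta$ with profile (4).*

*(i) A variant of GDRS with $T$ rounds of $m$ samples achieves*

$$\mathbb E\,S(\theta_{\rm out})^2\le C_\delta L\left((\kappa D)^{\frac\delta{1+\delta}}\Big(\frac\Delta{mT}\Big)^{\frac1{1+\delta}}+\frac\Delta T\right),$$

*where $C_\delta$ depends only on $\delta$.*

*(ii) Without Assumption 1(ii), a variant using only values of $\Phi$ achieves $O(d)$ times this bound.*

We prove this in Appendix C. Part (i) uses only what the proof in [2] uses. Part (ii) uses only what the statement in [2] assumes.

A maximum of smooth functions is often nonsmooth. In that case we keep the linearizations of all sampled functions and minimize their maximum over a small ball. This step is classical [17]. The new point is the number of samples it needs.

---
**Algorithm 2** Sampled trust-region method

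**Input:** $\theta_1,\rho,M$. For $k=1,2,\dots$:

1. Draw $\lambda^1,\dots,\lambda^M$ independently from $Q$.
2. Form $\hat h(v)=\max_i\{\Phi(\theta_k,\lambda^i)+\langle\nabla_\theta\Phi(\theta_k,\lambda^i),v\rangle\}$.
3. Let $v_k$ minimize $\hat h$ over $\{v:\|v\|\le\rho,\ \theta_k+v\in\Theta\}$.
4. If $\hat h(0)-\hat h(v_k)\le300L\rho^2$, return $\theta_k$. Otherwise set $\theta_{k+1}=\theta_k+v_k$.

---

**Theorem 4** (Nonsmooth max-function). *Let every $\Phi(\cdot,\lambda)$ be $L$-smooth on $\mathbb R^d$, with $\Phi$ and $\nabla_\theta\Phi$ continuous in $(\theta,\lambda)$. Fix $\epsilon>0$ and $\beta\in(0,1)$, and put $\rho=\epsilon/(2000L)$. Suppose $Q$ has profile $q$ on the points within distance $2\rho$ of $\Theta$. Set*

$$q_0=q(L\rho^2),\qquad n=1+\Big\lfloor\frac{\Delta}{100L\rho^2}\Big\rfloor,\qquad M=\Big\lceil\frac C{q_0}\Big(\min\Big\{d,\frac1{q_0}\Big\}\log\frac2{q_0}+\log\frac n\beta\Big)\Big\rceil,$$

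*where $C$ is a large universal constant. With probability at least $1-\beta$, Algorithm 2 returns an $\epsilon$-stationary point within $n=O(1+L\Delta/\epsilon^2)$ rounds.*

The proof is in Appendix D. The number of rounds is optimal by Theorem 2. Under (4), the total cost is $\tilde O(\epsilon^{-2-4\delta})$ in every dimension, which improves on $\epsilon^{-4-2\delta}$ when $\delta<1$. We have not determined the optimal dimension-free total cost for nonsmooth $\phi$ and general profiles. For jointly smooth objectives on a cube, our arguments do settle it.

**Corollary 5** (Fixed inner dimension). *Fix $d_\lambda$, and consider jointly $L$-smooth $\Phi$ on $\mathbb R^d\times[0,1]^{d_\lambda}$ satisfying (3), with $d$ arbitrary. If $\epsilon/\min\{L,\sqrt{L\Delta}\}$ is small enough, the worst-case number of first-order queries needed to find an $\epsilon$-stationary point with probability $2/3$ is*

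$$\frac{L\Delta}{\epsilon^2}\Big(\frac L\epsilon\Big)^{d_\lambda},$$

*up to constant factors. The threshold and the constants depend only on $d_\lambda$.*

**Remark.** All results concern exact evaluations of $\Phi$, as does Theorem 2 of [2]. The optimal step size requires knowing a valid profile.

## Statement of Broader Impact

This work is theoretical and reports no experiments. It shows how to match step sizes to the quality of an inner random search. It also shows that, in the worst case over this class, no local method improves on that search, so faster guarantees require further structure.

# Appendix

## A Proof of Theorem 1

### A.1 Two Technical Lemmas

The first lemma is a standard estimate for inexact projected gradient steps.

**Lemma 6.** *Let $\phi$ be $L$-smooth on $\Theta$, $\theta\in\Theta$ and $0<\eta\le1/(2L)$. Put $\theta^+=\Pi[\theta-\eta(\nabla\phi(\theta)+e)]$ and $G=(\theta-\theta^+)/\eta$. Then*

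$$\phi(\theta^+)\le\phi(\theta)-\tfrac\eta2\|G\|^2+\eta\|e\|^2,\qquad S(\theta)^2\le8\|G\|^2+8\|e\|^2.$$

**Proof.** The projection inequality gives $\langle\nabla\phi(\theta)+e,G\rangle\ge\|G\|^2$. By smoothness,

$$\phi(\theta^+)\le\phi(\theta)-\eta\|G\|^2+\eta\|e\|\|G\|+\tfrac\eta4\|G\|^2.$$

The first claim follows from $\|e\|\|G\|\le\|e\|^2+\|G\|^2/4$.

Let $G_\eta=(\theta-\Pi[\theta-\eta\nabla\phi(\theta)])/\eta$. Its norm is nonincreasing in $\eta$ [18, Theorem 10.9]. Nonexpansiveness of $\Pi$ gives $\|G_\eta\|\le\|G\|+\|e\|$. The optimality condition for $\hat\theta$ reads

$$\hat\theta=\Pi[\theta-\nu\nabla\phi(\hat\theta)].\tag{7}$$

Therefore $\|\theta-\hat\theta\|\le\nu\|G_\nu\|+\frac12\|\theta-\hat\theta\|$. It follows that $S(\theta)\le2\|G_\nu\|\le2\|G\|+2\|e\|$. ∎

For Algorithm 1, write

$$g_k=g(\theta_k,\lambda_k),\qquad G_k=(\theta_k-\theta_{k+1})/\eta_k,\qquad e_k=-\nabla_\theta g(\theta_k,\lambda_k).$$

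Let $\mathbb E_k$ denote expectation given the first $k$ rounds.

**Lemma 7** (Drift of the gap). *Under the hypotheses of Theorem 1, $\|e_k\|^2\le4Lg_k$ and*

$$\mathbb E_k\,g_{k+1}\le(1-8L\eta_k)g_k+\tfrac{\eta_k}8\|G_k\|^2+16L\eta_kt_k.$$

**Proof.** Parts (i) and (ii) of Assumption 1 give, for $\theta,\theta+v\in X$,

$$0\le g(\theta+v,\lambda)\le g(\theta,\lambda)+\langle\nabla_\theta g(\theta,\lambda),v\rangle+L\|v\|^2.\tag{8}$$

Taking $v=-\nabla_\theta g/(2L)$ shows that $\|\nabla_\theta g\|^2\le4Lg$, which is the first claim. Substituting this into (8) yields

$$\tilde g:=g(\theta_{k+1},\lambda_k)\le\big(\sqrt{g_k}+\sqrt L\,\eta_k\|G_k\|\big)^2.$$

Put $s=p(t_k)/2=16L\eta_k$. Since the previous candidate is retained, $g_{k+1}\le\tilde g$ always. Also $g_{k+1}\le t_k$ with conditional probability at least $1-e^{-mq(t_k)}\ge s$. By Young's inequality,

$$\begin{aligned}\mathbb E_k\,g_{k+1}&\le st_k+(1-s)\tilde g\\&\le st_k+(1-s)\big[(1+\tfrac s2)g_k+(1+\tfrac2s)L\eta_k^2\|G_k\|^2\big]\\&\le st_k+(1-\tfrac s2)g_k+\tfrac2sL\eta_k^2\|G_k\|^2.\end{aligned}$$

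Substituting $s=16L\eta_k$ finishes the proof. ∎

We use the potential $V_k=\phi(\theta_k)-\inf_\Theta\phi+g_k$. Potentials of this form are familiar from gradient descent ascent [19]. We have $V_k\ge0$ and $V_1\le\Delta$. Adding the estimates of Lemmas 6 and 7 gives

$$\mathbb E_kV_{k+1}\le V_k-\eta_kY_k+16L\eta_kt_k,\qquad Y_k:=\tfrac38\|G_k\|^2+4Lg_k.$$

The same lemmas give $S(\theta_k)^2\le8\|G_k\|^2+32Lg_k\le22Y_k$. Summing over $k$,

$$\sum_{k=1}^T\eta_k\mathbb E\,S(\theta_k)^2\le22\sum_{k=1}^T\eta_k\mathbb EY_k\le22\Delta+352L\sum_{k=1}^T\eta_kt_k.\tag{9}$$

### A.2 Proof of (i): Almost Sure Convergence

By (9), $\sum_k\eta_k(S(\theta_k)^2+\|G_k\|^2)<\infty$ almost surely. By (7), the map $\theta\mapsto\hat\theta$ is 2-Lipschitz, so $S$ is $6L$-Lipschitz. Hence

$$|S(\theta_{k+1})^2-S(\theta_k)^2|\le12L\eta_kS(\theta_k)\|G_k\|+36L^2\eta_k^2\|G_k\|^2.$$

The right side is summable, so $S(\theta_k)^2$ converges. The limit is zero because $\sum_k\eta_k=\infty$. ∎

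### A.3 Proof of (ii): The Rate

Dividing (9) by $T\eta=Tp(t)/(32L)$ gives (5). Under (4), $1/p(t)\le1+(D/t)^\delta/m$. The stated $t$ satisfies $\Delta(D/t)^\delta/(mT)=t$, which gives (6). ∎

## B Proof of Theorem 2

We use a one-sided version of the chain in [14], together with random directions as in that paper. The smooth selector for the last active link follows [15], and hiding links among the components of a maximum is an idea from [16]. In our construction the hiding terms have disjoint supports. As a result, maximization restores the smooth chain exactly.

### B.1 The Hard Instance

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put

$$a(s)=3(1-\tanh s),\qquad P(s)=\int_0^{-s}\psi(u)\,du.$$

Then $0<a<6$ and $P\ge0$, and both functions are nonincreasing. Moreover, $a'\le-1$ on $[-1,1]$, $P'=-1$ on $(-\infty,-1]$, and $P=0$ on $[-\frac12,\infty)$. For $x\in\mathbb R^n$, with the convention $x_0=1$, define

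$$F(x)=\sum_{j=1}^n\big[P(x_j)+\psi(x_{j-1})(a(x_j)-6)\big],$$

$$b_j(x)=\psi(x_{j-1})\,a(x_j)\,\big[1-\psi(Z_j(x))\big],\qquad Z_j(x)=\sum_{i=j}^n\psi(2x_i)^2.$$

Let $\Lambda$ be a cube, and let $\Lambda_1,\dots,\Lambda_N$ be disjoint closed subsets. Let $\chi_i:\Lambda\to[0,1]$ be a $C^\infty$ function that equals $1$ off $\Lambda_i$ and vanishes somewhere. For $\sigma\in\{1,\dots,N\}^n$, set

$$f(x,\lambda)=F(x)-\sum_{j=1}^n\chi_{\sigma_j}(\lambda)\,b_j(x).$$

Write $f_j$ for the same construction with $n$ replaced by $j$, and let $f_0=0$. Put $f_j^-=f_{j-1}-6\psi(x_{j-1})$. Thus $f_j$ involves only $x_i,\sigma_i$ with $i\le j$, and $f_j^-$ only those with $i<j$.

**Lemma 8.** *There is a universal $\ell\ge1$ such that the following hold.*

*(a) At each $x$, at most one $b_j$ is nonzero, and $0\le b_j\le6$. In particular, $\max_\lambda f(x,\lambda)=F(x)$.*

*(b) $F$ and all $f(\cdot,\lambda)$ are $(\ell/2)$-smooth. Also $|\partial_jF|\le\ell$ and $\sum_j\|\nabla b_j\|\le\ell$.*

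*(c) $F(0)-\inf F+\sum_jb_j(0)\le6n$.*

*(d) If $x_n<1$, some $j$ has $x_j<1$ and $\partial_jF(x)\le-1$.*

*(e) If $|x_i|<\frac14$ for all $i\ge j$, then $f=f_j$ near $(x,\lambda)$. If in addition $\lambda\notin\Lambda_{\sigma_j}$, then $f=f_j^-$ near $(x,\lambda)$.*

**Proof.** (a) The function $b_j$ and all its derivatives vanish unless $x_{j-1}>\frac12$ and $Z_j<1$. The latter forces $x_i<\frac12$ for all $i\ge j$. At most one $j$ meets both conditions.

(b) The partial derivatives of $F$ are bounded, and its Hessian is tridiagonal with bounded entries. Where $Z_j<1$,

$$\|\nabla Z_j\|^2\le16\|\psi'\|_\infty^2Z_j\le16\|\psi'\|_\infty^2,$$

and $\nabla^2Z_j$ is diagonal with bounded entries. Hence $\nabla b_j$ and $\nabla^2b_j$ have universally bounded norms. By the proof of (a), only one index contributes at any point.

(c) We have $F(0)=-3$, $F\ge-6n$ and $\sum_jb_j(0)=3$.

(d) Take the first $j\ge1$ with $x_j<1$, so that $\psi(x_{j-1})=1$. The contribution of the next link to $\partial_jF$, if there is one, is nonpositive. Thus $\partial_jF\le P'(x_j)+a'(x_j)\le-1$.

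(e) Near $x$, all terms with index above $j$ vanish, as do $P(x_j)$ and $\psi(2x_i)$ for $i\ge j$. This gives $f=f_j$. If $\lambda\notin\Lambda_{\sigma_j}$, then $\chi_{\sigma_j}=1$ nearby, and the terms with index $j$ sum to $-6\psi(x_{j-1})$. ∎

Split $\mathbb R^d$ into $n$ orthogonal blocks of dimension $d_0$, and let $u_j$ be a unit vector in block $j$. Write $x(\theta)_j=\langle u_j,\theta\rangle$ and $R=4\ell\sqrt n$. For a height $H>0$, define

$$\alpha=\sqrt{\ell H/L},\qquad\Phi(\theta,\lambda)=Hf(x(\theta)/\alpha,\lambda),\qquad\Theta=B(0,\alpha R),\qquad\theta_1=0.\tag{10}$$

By Lemma 8, $\phi$ and all $\Phi(\cdot,\lambda)$ are $(L/2)$-smooth. All gaps are at most $6H$, and (3) holds whenever $6nH\le\Delta$.

### B.2 Slow Progress of Every Algorithm

**Lemma 9.** *Suppose an algorithm makes at most $W$ queries in $T$ rounds, and that $n>T$ or $n\ge4+16W/N$. Let $d_0=\lceil64R^2n(W+1)\rceil$. Then for some $u,\sigma$, the instance (10) has $S(\theta_{\rm out})^2\ge LH/(16\ell)$ with probability at least $\frac12$.*

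**Proof.** The scaling in (10) multiplies $S$ by $H/\alpha=\sqrt{LH/\ell}$. We may therefore take $H=\alpha=1$ and $L=\ell$.

*Step 1: if $x(\theta)_n<1$, then $S(\theta)\ge\frac14$.* Suppose $S(\theta)<\frac14$, so that $\|\theta-\hat\theta\|<1/(8\ell)$. Optimality on the ball gives

$$2\ell(\theta-\hat\theta)=\nabla\phi(\hat\theta)+\mu\hat\theta,$$

where $\mu\ge0$, and $\mu=0$ unless $\|\hat\theta\|=R$. Thus $\mu R\le\frac14+\ell\sqrt n$, so $\mu\le\frac5{16}$. Take $j$ from Lemma 8(d) at $x(\theta)$. Then

$$\langle u_j,\nabla\phi(\hat\theta)+\mu\hat\theta\rangle\le-1+\tfrac18+\tfrac5{16}\cdot\tfrac98<-\tfrac12.$$

This contradicts $S(\theta)<\frac14$.

*Step 2: a simulated run.* Draw all $u_j$ and $\sigma_j$ independently and uniformly. Simulate the algorithm in stages, starting at stage 1. A round at stage $j$ is answered as follows.

- If no queried $\lambda$ lies in $\Lambda_{\sigma_j}$, answer using $f_j^-$.
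- Otherwise answer using $f_j$, and complete the stage.

Stop if stage $n$ is completed. Otherwise regard the output as one more query, which is not answered.

Queries made at stages up to $j$ are determined by the algorithm's random seed, $\sigma$ and $u_1,\dots,u_{j-1}$. So is the event that a given query is made at such a stage. By Chebyshev's inequality, a given query is made at such a stage and has $|\langle u_j,\theta\rangle|\ge\frac14$ with probability at most $16R^2/d_0$. By a union bound, with probability at least $\frac34$ this happens for no query and no $j$.

On that event, Lemma 8(e) and induction on rounds show that the simulated run agrees with the real one. If, moreover, fewer than $n$ stages are completed, then $|x(\theta_{\rm out})_n|<\frac14$.

*Step 3: counting stages.* Let $J$ be the number of completed stages, so $J\le T$. Call a stage *short* if it is completed with at most $N/2$ queries.

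Condition on the seed, all $u_i$, and the history up to the start of stage $j$. Then $\sigma_j$ is still uniform. Up to and including the round that completes the stage, the queries follow a sequence that does not depend on $\sigma_j$. Each query meets at most one $\Lambda_i$, so the stage is short with probability at most $\frac12$.

At most $J+1$ stages are started, and at most $2W/N$ completed stages are not short. Therefore

$$\mathbb EJ\le\frac{2W}N+\frac{\mathbb EJ+1}2,\qquad\text{so}\qquad\mathbb EJ\le1+\frac{4W}N.$$

Either hypothesis on $n$ now gives $\mathbb P[J\ge n]\le\frac14$. With Steps 1 and 2, $S(\theta_{\rm out})\ge\frac14$ with probability at least $\frac12$. By averaging, this holds for some fixed $u,\sigma$. ∎

### B.3 Matching the Profile

Put $t_0=\mathcal R/2$ and $q_0=q(t_0)$. The definition of $\mathcal R$ gives $t_0\le\Delta$ and $Tp(t_0)\le\Delta/t_0$. Choose

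$$n=\lceil132\Delta/t_0\rceil,\qquad H=t_0/800.$$

Then $6nH\le\Delta$ and $n\ge4+128\,Tp(t_0)$. Since $\mathcal R\ge\Delta/T$, we also have $n=O(T)$.

If $q_0>\frac12$, take $N=1$, $\Lambda_1=[0,1]$ and $\chi_1=0$. Otherwise take $N=\lfloor1/(2q_0)\rfloor\ge1/(4q_0)$ disjoint closed intervals of length $3/(4N)$. Let each $\chi_i$ vanish on a central subinterval of length $1/(2N)\ge q_0$.

In both cases, at every $\theta$ the exact maximizers have mass at least $q_0$, and all gaps are at most $6H\le t_0$. Since $q$ is nondecreasing, $Q$ has profile $q$.

If $q_0>\frac12$ or $mq_0\ge1$, then $n>T$. Otherwise $W=(m+1)T\le2mT$ satisfies

$$4+16W/N\le4+128\,mTq_0\le n.$$

Lemma 9 applies in each case and proves the theorem with $c=1/(25600\,\ell)$. ∎

## C Proof of Theorem 3

### C.1 Proof of (i): Evaluating Inside the Domain

At any fixed point of $\Theta$, let $g$ be the smallest gap among $M$ fresh samples. By (4), $\mathbb P[g>t]\le\exp(-M(t/D)^\delta)$ for all $t>0$. Integrating gives $\mathbb Eg^2\le\gamma^2$, where

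$$\gamma:=\sqrt{\Gamma(1+2/\delta)}\;DM^{-1/\delta}.$$

Put $\rho=\sqrt{\gamma/(\kappa L)}$. If $\rho>r$, every $\theta\in\Theta$ already has $S(\theta)^2\le(4L\kappa r)^2\le16\kappa L\gamma$, which is stronger than (11) below. Assume therefore that $\rho\le r$.

At step $k$, set $y_k=\theta_k+(\rho/r)(\theta_c-\theta_k)$. Let $\lambda_k$ be the best of $M$ fresh samples at $y_k$, and update

$$v_k=\nabla_\theta\Phi(y_k,\lambda_k),\qquad\theta_{k+1}=\Pi[\theta_k-v_k/(2L)].$$

Convexity gives $B(y_k,\rho)\subseteq\Theta$, and $\|y_k-\theta_k\|\le\kappa\rho$. Applying (8) with a vector of length $\rho$ opposite to $\nabla_\theta g$ gives

$$\|\nabla_\theta g(y_k,\lambda_k)\|\le g(y_k,\lambda_k)/\rho+L\rho.$$

Thus $e_k=v_k-\nabla\phi(\theta_k)$ satisfies $\mathbb E\|e_k\|^2\le(\gamma/\rho+2\kappa L\rho)^2=9\kappa L\gamma$. Summing Lemma 6 over $n$ steps, a uniformly random iterate among the first $n$ satisfies

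$$\mathbb E\,S(\theta_{\rm out})^2\le\frac{32L\Delta}n+24\max_k\mathbb E\|e_k\|^2\le\frac{32L\Delta}n+216\,\kappa L\gamma.\tag{11}$$

Spend $B=\lceil(\kappa DT/\Delta)^{\delta/(1+\delta)}m^{-1/(1+\delta)}\rceil$ rounds on each step, so that $M=mB$. If $B\le T$, take $n=\lfloor T/B\rfloor\ge T/(2B)$, and (11) gives the claim. If $B>T$, return $\theta_1$, whose squared error is at most $4L\Delta\le4L\Delta B/T$. ∎

### C.2 Proof of (ii): Using Values Only

Estimate $\phi$ by the best of $M$ samples at $y_k$ and at its $d$ shifts by $\rho$ along the coordinate axes. Let $v_k$ be the vector of forward difference quotients. By smoothness of $\phi$, each coordinate of $v_k-\nabla\phi(y_k)$ has root mean square at most $L\rho/2+2\gamma/\rho$. Hence

$$\mathbb E\|e_k\|^2\le\big(\sqrt d\,(L\rho/2+2\gamma/\rho)+\kappa L\rho\big)^2\le13\,d\kappa L\gamma.$$

A step now takes $(d+1)B$ rounds, and we return $\theta_1$ if this exceeds $T$. Both terms of the previous bound grow by a factor $O(d)$. ∎

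## D Proofs of Theorem 4 and Corollary 5

### D.1 A Technical Lemma

The next lemma shows that if near-maximizers have mass at least $q_0$ throughout a ball, then the relevant gradients lie close to a subspace of dimension $O(1/q_0)$.

**Lemma 10** (Effective dimension). *Let $l_\lambda(v)=a_\lambda+\langle b_\lambda,v\rangle$, with coefficients continuous in $\lambda$, and let $h=\max_\lambda l_\lambda$. Fix $\tau,\rho,q_0>0$, and put $A(v)=\{\lambda:l_\lambda(v)\ge h(v)-\tau\}$. Suppose $Q(A(v))\ge q_0$ whenever $\|v\|\le2\rho$.*

*(a) There is a subspace $U$ with $\dim U\le16/q_0$ such that $\operatorname{dist}(b_\lambda,U)\le8\tau/\rho$ whenever $\lambda\in A(v)$ and $\|v\|\le\rho$.*

*(b) If $M\ge Cq_0^{-1}\big(\min\{d,q_0^{-1}\}\log(2/q_0)+\log(1/\beta')\big)$, then with probability at least $1-\beta'$, $M$ independent samples satisfy*

$$\max_il_{\lambda^i}(v)\ge h(v)-17\tau\qquad\text{for all }\|v\|\le\rho.$$

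**Proof.** (a) Weight each $\lambda$ by how deep inside the ball it is nearly maximal:

$$w(\lambda)=\max\big(\{0\}\cup\{2\rho-\|v\|:\ \|v\|\le2\rho,\ \lambda\in A(v)\}\big).$$

This function is upper semicontinuous, hence measurable. Put $z_\lambda=w(\lambda)b_\lambda$ and $\Sigma=\mathbb E_Q[z_\lambda z_\lambda^\top]$.

Fix $\lambda$ with $w=w(\lambda)>0$, attained at $v$, and fix a unit vector $u$. The point $v'=v+wu/2$ has norm at most $2\rho-w/2$. Hence every $\lambda'\in A(v')$ has $w(\lambda')\ge w/2$. Such a $\lambda'$ also satisfies

$$l_\lambda(v')\le l_{\lambda'}(v')+\tau,\qquad l_\lambda(v)\ge l_{\lambda'}(v)-\tau.$$

Subtracting these inequalities and doubling gives

$$\langle z_\lambda,u\rangle\le w\langle b_{\lambda'},u\rangle+4\tau\le2|\langle z_{\lambda'},u\rangle|+4\tau.$$

Since $Q(A(v'))\ge q_0$, we can choose $\lambda'\in A(v')$ with $\langle z_{\lambda'},u\rangle^2\le u^\top\Sigma u/q_0$. Arguing likewise for $-u$, we obtain

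$$|\langle z_\lambda,u\rangle|\le2\sqrt{u^\top\Sigma u/q_0}+4\tau.\tag{12}$$

This also holds trivially when $w(\lambda)=0$.

Let $\Sigma'=\Sigma+4q_0\tau^2I$. Squaring (12) gives $\langle z_\lambda,u\rangle^2\le(8/q_0)\,u^\top\Sigma'u$, which extends to all $u$ by homogeneity. Taking $u=\Sigma'^{-1}z_\lambda$ yields $z_\lambda^\top\Sigma'^{-1}z_\lambda\le8/q_0$. Averaging over $\lambda$,

$$\operatorname{tr}(\Sigma\Sigma'^{-1})\le8/q_0.$$

Each eigenvalue of $\Sigma$ that is at least $4q_0\tau^2$ contributes at least $\frac12$ to this trace. The corresponding eigenvectors therefore span a subspace $U$ of dimension at most $16/q_0$. For unit $u\perp U$, (12) gives $|\langle z_\lambda,u\rangle|\le8\tau$. If $\lambda\in A(v)$ with $\|v\|\le\rho$, then $w(\lambda)\ge\rho$, and (a) follows.

(b) We use the $\epsilon$-net theorem [20] for halfspaces in $\mathbb R^k$. It states that $O(q_0^{-1}(k\log(2/q_0)+\log(1/\beta')))$ independent samples from any distribution meet every halfspace of mass at least $q_0$, with probability at least $1-\beta'$.

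Let $\Pi_U$ be the orthogonal projection onto $U$. For $v'\in U$, the set $A(v')$ is the preimage of a halfspace under $\lambda\mapsto(a_\lambda,\Pi_Ub_\lambda)\in\mathbb R\times U$. With the stated probability, the sample therefore meets $A(v')$ for all $v'\in U$ with $\|v'\|\le\rho$.

Given $\|v\|\le\rho$, put $v'=\Pi_Uv$ and choose $\lambda^i\in A(v')$. Part (a), applied to a maximizer at $v$, gives $h(v)\le h(v')+8\tau$. Applied to $\lambda^i$, it gives

$$l_{\lambda^i}(v)\ge l_{\lambda^i}(v')-8\tau\ge h(v')-9\tau\ge h(v)-17\tau.$$

This proves (b). ∎

### D.2 Proof of Theorem 4

Condition on $\theta_k$, and let $l_\lambda$ be the linearization of $\Phi(\cdot,\lambda)$ there. Smoothness gives $|l_\lambda(v)-\Phi(\theta_k+v,\lambda)|\le L\|v\|^2/2$. For $\|v\|\le2\rho$, every $\lambda$ with gap at most $L\rho^2$ at $\theta_k+v$ therefore lies in $A(v)$, with $\tau=5L\rho^2$.

Apply Lemma 10(b) with $\beta'=\beta/n$. With probability at least $1-\beta$, each of the first $n$ rounds that is executed satisfies

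$$|\hat h(v)-\phi(\theta_k+v)|\le E:=100L\rho^2\qquad\text{for all }\|v\|\le\rho.\tag{13}$$

Assume (13). A round that does not stop decreases the model by more than $3E$, and hence decreases $\phi$ by more than $E$. The algorithm therefore stops within $n$ rounds.

It remains to show that it cannot stop at a point $\theta$ with $S(\theta)>\epsilon$. At such a point, $\zeta:=\|\hat\theta-\theta\|>\epsilon/(2L)>\rho$, and $\phi(\hat\theta)+L\zeta^2\le\phi(\theta)$. The function $\phi+\frac L2\|\cdot-\theta\|^2$ is a maximum of convex functions and so is convex. The feasible step $v=(\rho/\zeta)(\hat\theta-\theta)$ thus satisfies

$$\phi(\theta+v)\le\phi(\theta)-\frac\rho\zeta\cdot\frac{L\zeta^2}2<\phi(\theta)-\frac{\rho\epsilon}4=\phi(\theta)-5E.$$

By (13), the model decreases by more than $3E$, so the algorithm continues. ∎

### D.3 Proof of Corollary 5

**Upper bound.** Run Algorithm 2 with $\rho=\epsilon/(2000L)$, replacing the samples by the grid $\{0,1/K,\dots,1\}^{d_\lambda}$, where $K=\lceil\sqrt{d_\lambda}/\rho\rceil$. Rounding a maximizer to this grid leaves its boundary coordinates unchanged. The partial derivatives in its other coordinates vanish. The rounded point therefore has gap at most $Ld_\lambda/(8K^2)\le L\rho^2/8$.

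Hence (13) holds deterministically. By Section D.2, $O(L\Delta/\epsilon^2)$ rounds of $(K+1)^{d_\lambda}$ queries suffice.

**Lower bound.** Use (10) with $H=32\ell\epsilon^2/L$ and $n=\lfloor\Delta/(6H)\rfloor$, so that $\alpha=\sqrt{32}\,\ell\epsilon/L$. Divide the cube into $N=K^{d_\lambda}$ equal subcubes, where $K=\lfloor c'/\alpha\rfloor$. In the interior of each subcube, let $1-\chi_i$ be a rescaled copy of one fixed smooth bump of height 1, and let $\Lambda_i$ be its support. Then $\|\nabla\chi_i\|\le C'K$ and $\|\nabla^2\chi_i\|\le C'K^2$, where $C'$ depends only on $d_\lambda$.

By Lemma 8,

$$\|\nabla^2_{\theta\theta}\Phi\|\le L/2,\qquad\|\nabla^2_{\theta\lambda}\Phi\|\le C'c'L,\qquad\|\nabla^2_{\lambda\lambda}\Phi\|\le6C'c'^2L.$$

For $c'$ small enough, $\Phi$ is thus jointly $L$-smooth. By Lemma 9, any algorithm with at most $N(n-4)/16$ queries has $S(\theta_{\rm out})^2\ge2\epsilon^2$ with probability at least $\frac12$ on some such instance. In the stated range of $\epsilon$, this number of queries has order $(L\Delta/\epsilon^2)(L/\epsilon)^{d_\lambda}$. ∎
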